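\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ker}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Tmax}{\widehat{T}_{\max}}
\newcommand{\Top}{\widehat{T}_{\mathrm{op}}}
\newcommand{\CH}{C_{\mathcal{H}}}
\newcommand{\rh}{\widehat{\varrho}_N}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the warm-start and early stopping bounds\\ via two scalar inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
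Measuring the \emph{variable importance} of a group of features requires refitting a model without them. Sun and Raskutti showed that the refit can be started from the full model and stopped early: for methods that follow a kernel update, its squared error is $\mathcal{O}(N^{-1/2})$ under both fixed and random design. Their proof uses five lemmas of Raskutti, Wainwright and Yu, and through them empirical process theory. We give a short, self-contained proof for the same stopping rule. Its only probabilistic inputs are two scalar exponential moment bounds, each proved in a few lines. It uses no symmetrization, contraction, Talagrand inequality or matrix concentration, and it allows the warm start to depend arbitrarily on the data. The failure probabilities are those of the original proofs. The original theorem statements omit a square in the exponent, and we show that the square is necessary.
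\end{abstract}

\section{Introduction}

A common way to interpret a black-box predictor is to ask how much accuracy is lost when some features are withheld. The answer requires a \emph{reduced} model for every group of features under study, and training all of these from scratch is expensive. \citet{SR} proposed to initialize each reduced model at the fitted full model and to take a limited number of gradient steps. Their main result, Theorems 1 and 2 of that paper, says that this estimates the reduced regression function with squared error $\mathcal{O}(N^{-1/2})$, in the empirical and in the population norm.

The difficulty in the result comes from the stopping rule. The rule is computed from the spectrum of the kernel matrix, and the sum of the step sizes that it allows can be of order $N$, well beyond the order $\sqrt N$ at which a crude bound on the noise suffices. Under random design one must also change norms, and express the failure probability through the population spectrum, which the rule never sees. The original proof imports these steps from \citet{RWY}.

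In this paper we prove the result directly. One deterministic inequality bounds the empirical error and the Hilbert norm of every iterate by a single quadratic form in the noise. This settles the fixed design case. For random design, two one-sided facts about the sample turn out to be enough, and both follow by inserting a suitable sequence of operators into the same scalar Chernoff bound.

\subsection{Our Contributions}

\begin{itemize}
\item We prove both general convergence bounds (Theorems~\ref{thm:fix} and~\ref{thm:pop}) from elementary Hilbert space facts and Markov's inequality. Section~\ref{sec:proofs} contains the entire argument.
\item We replace the uniform comparison of norms and the comparison of critical radii by two telescoping sums (Lemma~\ref{lem:design}). This is the main simplification.
\item The probabilistic events in our proof do not involve the warm start, so no extra argument is needed when the full model is trained on the same responses. Under fixed design the failure probability can be taken to be $e^{-\sqrt N}$, and the order of this exponent cannot be improved (Appendix~\ref{app:exp}).
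\end{itemize}

\subsection{Related work}

The closest work is \citet{SR}, together with \citet{RWY}, who introduced the stopping threshold. The former invokes Lemmas 6, 7, 9, 10 and 11 of the latter. These supply a bias--variance analysis, a separate bound on the Hilbert norm, a uniform comparison of empirical and population norms, and a comparison of critical radii. Later, \citet{WYW} treated other losses through localized complexities, and \citet{VKR} treated mirror descent through offset complexities. Recently, \citet{PZTT} derived short risk bounds for early stopping from a basic inequality. Their analysis of gradient descent is for fixed design and does not address the rule considered here.

A second line of work regards gradient descent as a spectral filter \citep{YRC,BPR,BM,CW}. Our Lemma~\ref{lem:dec} is a standard calculation from this literature. There, norms are changed by concentration inequalities for random operators, which also yield two-sided comparisons of empirical and population effective dimensions \citep{RCR,Mu}. \citet{MR} avoid such tools by exchangeability and the Sherman--Morrison formula, obtaining bounds in expectation for ridge regression. Our aim is similar, but we need exponential tails at a random stopping time.

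The devices we use are known. Lemma~\ref{lem:noise} and its Gaussian linearization proof are a simplified form of \citet{HKZ}. Lemma~\ref{lem:chernoff} is the usual multiplicative Chernoff bound for adapted sequences. The proof of Lemma~\ref{lem:design}(a) follows \citet{RS} in converting the regret bound for online gradient descent \citep{Zi} into a tail bound; we use operator-valued increments with a negative drift. The proof of Lemma~\ref{lem:design}(b) resembles the potential argument for online ridge regression \citep[Chapter 11]{CBL}, with a trace in place of the log-determinant. Our contribution is to identify these two one-sided estimates as sufficient and to derive them from one scalar bound.

\section{Notation and Preliminaries}

We observe $(\mathbf X_i,Y_i)$, $i=1,\dots,N$, and fix a set $I$ of features to drop. Let $x_i=\mathbf X_i^{(I)}$ be the $i$-th covariate with the coordinates in $I$ replaced by their means. Since $I$ never changes, we omit it from the notation. The reduced regression function, called $f_{0,-I}$ by \citet{SR}, is denoted by $f^\star$, so that
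\[
Y_i=f^\star(x_i)+w_i .
\]
We write $\boldsymbol Y$, $w$ and $f(\boldsymbol X)$ for the vectors with entries $Y_i$, $w_i$ and $f(x_i)$, and $|\cdot|$ for the Euclidean norm. Under \emph{fixed design} the $x_i$ are deterministic. Under \emph{random design} they are i.i.d.\ with law $P$. The two error measures are
\[
\|f\|_N^2=\frac1N\sum_{i=1}^N f(x_i)^2,\qquad \|f\|_2^2=\int f^2\,dP .
\]

\subsection{Reproducing Kernel Hilbert Spaces}

Let $\Ker$ be a measurable positive semidefinite kernel with separable reproducing kernel Hilbert space $\Hs$. Put $\phi_i=\Ker(\cdot,x_i)$, so that $f(x_i)=\langle f,\phi_i\rangle$ for $f\in\Hs$, and let $f\otimes f$ denote the operator $h\mapsto\langle f,h\rangle f$. The \emph{empirical kernel matrix} and the two covariance operators are
\[
K=\frac1N\big(\Ker(x_i,x_j)\big)_{i,j\le N},\qquad
\Sh=\frac1N\sum_{i=1}^N\phi_i\otimes\phi_i,\qquad
\Sigma=\E[\phi_1\otimes\phi_1],
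\]
the last under random design only. Thus $\langle f,\Sh f\rangle=\|f\|_N^2$ and $\langle f,\Sigma f\rangle=\|f\|_2^2$. The map $Sf=f(\boldsymbol X)/\sqrt N$ satisfies $SS^*=K$ and $S^*S=\Sh$, so $K$ and $\Sh$ have the same nonzero eigenvalues $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$. Likewise, the nonzero eigenvalues $\lambda_j$ of $\Sigma$ are the population eigenvalues of $\Ker$. We take $K\ne0$ throughout, since otherwise the stopping rule is undefined. We abbreviate $A+r\,\Id$ to $A+r$.

\section{Algorithm: Warm-start and early stopping}

Let $f_N^c$ be the fitted full model, viewed as a function of the reduced covariate. Training starts at $f_0=f_N^c$ and uses a step size $0<\epsilon\le\min\{1,1/\widehat\lambda_1\}$. In the framework of \citet{SR}, gradient descent and gradient boosting both act on the fitted values by
\begin{equation}\label{eq:update}
f_{\tau+1}(\boldsymbol X)=(\Id-\epsilon K)f_\tau(\boldsymbol X)+\epsilon K\boldsymbol Y+\epsilon\delta_\tau .
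\end{equation}
Here $\Ker$ is the stationary kernel of the method, and $\delta_\tau\in\mathbb R^N$ records the departure from it. For example, if step $\tau$ uses a kernel matrix $K_\tau$, then $\delta_\tau=(K_\tau-K)(\boldsymbol Y-f_\tau(\boldsymbol X))$. We write $\eta_\tau=\tau\epsilon$. Training ends at the time $\Top$ defined in Section~\ref{sec:rule}.

\section{Theoretical guarantees}

We first state the deterministic inequality behind both results, and then the stopping rule, the assumptions and the theorems.

\subsection{Kernel update and error decomposition}

Let $h_\tau$ be the iterates obtained when the kernel is held constant:
\begin{equation}\label{eq:frozen}
h_0=f_N^c,\qquad h_{\tau+1}=h_\tau+\frac{\epsilon}{N}\sum_{i=1}^N\big(Y_i-h_\tau(x_i)\big)\phi_i .
\end{equation}
The error splits as $f_\tau-f^\star=u_\tau+f_\tau^\delta$, where $u_\tau=h_\tau-f^\star$ and $f^\delta_\tau=f_\tau-h_\tau$. The \emph{difference term} of \citet{SR}, written without diagonalizing $K$, is
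\[
D_\tau^2=\frac{4\epsilon^2}{N}\Big|\sum_{i=0}^{\tau-1}(\Id-\epsilon K)^{\tau-1-i}\delta_i\Big|^2 .
\]

\begin{lemma}[Error decomposition]\label{lem:dec}
Suppose $u_0\in\Hs$. For all $\tau\ge1$ and $0<r\le1/\eta_\tau$, we have $\|f^\delta_\tau\|_N^2=D_\tau^2/4$ and
\[
\|u_\tau\|_N^2+\frac{\|u_\tau\|_\Hs^2}{\eta_\tau}
\le\frac{2\|u_0\|_\Hs^2}{\eta_\tau}+\frac8N\,w^TK(K+r)^{-1}w .
\]
\end{lemma}

The last term depends on neither the iteration nor the warm start.

\subsection{Stopping rule and general bound}\label{sec:rule}

The rule involves the noise level $\sigma>0$ and a number $\CH>0$ that measures the distance from the warm start to the target. Define the local complexities
\[
\widehat{\mathcal R}(\varrho)=\Big[\frac1N\sum_j\min\{\widehat\lambda_j,\varrho^2\}\Big]^{1/2},\qquad
\mathcal R(\varrho)=\Big[\frac1N\sum_j\min\{\lambda_j,\varrho^2\}\Big]^{1/2}.
\]
The \emph{critical empirical radius} $\rh$ is the least $\varrho>0$ with
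\begin{equation}\label{eq:crit}
\widehat{\mathcal R}(\varrho)\le\frac{\CH^2\varrho^2}{2e\sigma}.
\end{equation}
Let $\Tmax+1$ be the first $\tau\ge1$ for which \eqref{eq:crit} fails at $\varrho=\eta_\tau^{-1/2}$. Given a constant $C>0$ and a non-decreasing bound $g(\tau)\ge D_\tau^2$, the stopping time is
\[
\Top\in\operatorname*{arg\,min}_{1\le\tau\le\Tmax}\Big\{\frac{C}{\eta_\tau}+g(\tau)\Big\},
\]
with $\Top=0$ if $\Tmax=0$. For a fixed constant $c>0$, the \emph{critical population radius} $\varrho_N$ is the least $\varrho>0$ with $\mathcal R(\varrho)\le c^2\varrho^2/(40\sigma)$. \citet{SR} take $c=\CH=\|f_N^c-f^\star\|_\Hs$ and treat this as a constant. We use two symbols so that $\CH$ may depend on the data while $\varrho_N$ does not.

In the following assumptions, $b$, $\kappa$ and $G$ are constants.

\begin{assumption}\label{as:start}
$f_N^c,f^\star\in\Hs$ and $\|f_N^c-f^\star\|_\Hs\le\CH\le b$.
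\end{assumption}

\begin{assumption}\label{as:noise}
Given the design, the $w_i$ are independent and $\E e^{sw_i}\le e^{s^2\sigma^2/2}$ for all real $s$.
\end{assumption}

\begin{assumption}\label{as:kernel}
Under fixed design, $\tr K\le\kappa$. Under random design, $\Ker(x,x)\le\kappa$ for $P$-almost all $x$, so that $\tr K\le\kappa$ and $\tr\Sigma\le\kappa$.
\end{assumption}

\begin{assumption}\label{as:drift}
$g(\Tmax)\le GN^{-1/2}$. Under random design, also $\|f^\delta_{\Top}\|_2^2\le GN^{-1/2}$.
\end{assumption}

The symbol $\lesssim$ hides a factor depending only on $b,\sigma,\kappa,C,G$ and, under random design, $c$.

\begin{theorem}[Fixed design]\label{thm:fix}
Under Assumptions~\ref{as:start}--\ref{as:drift}, for every $t>0$, with probability at least $1-e^{-t}$,
\[
\|f_{\Top}-f^\star\|_N^2\lesssim N^{-1/2}+t/N .
\]
In particular, when $\CH$ is a constant, the error is $\mathcal O(N^{-1/2})$ with probability at least $1-\exp(-N\rh^2)$.
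\end{theorem}

\begin{theorem}[Random design]\label{thm:pop}
Under Assumptions~\ref{as:start}--\ref{as:drift}, with probability at least $1-3\exp(-N\varrho_N^2)$,
\[
\|f_{\Top}-f^\star\|_2^2\lesssim N^{-1/2}.
\]
\end{theorem}

\begin{remark}[Relation to the original statements]\label{rem:compare}
These are Theorems 1 and 2 of \citet{SR}, with the universal constants there equal to $c_1=3$ and $c_2=1$. Three points need comment.
\begin{enumerate}
\item Assumption~\ref{as:drift} spells out the ``model-specific conditions'' of those theorems. Its two parts are the hypotheses imposed in Sections 6.1.1 and 6.1.2 of that paper.
\item Boundedness of the kernel under random design is a standing assumption of \citet{RWY}, whose lemmas the original proof applies. For a continuous Mercer kernel it follows from the compact domain assumed by \citet{SR}. Summable eigenvalues alone are not enough (Appendix~\ref{app:bdd}). We make no other use of bounded data, and no use of their assumption on the dropout error.
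\item The original statements print the exponents as $N\rh$ and $N\varrho_N$, while their proofs and corollaries have $N\rh^2$ and $N\varrho_N^2$. The versions without squares are false (Appendix~\ref{app:exp}).
\end{enumerate}
\end{remark}

\section{Proofs}\label{sec:proofs}

Each lemma is proved just before the theorem that first needs it.

\subsection{Fixed design}

\subsubsection{Proof of Lemma~\ref{lem:dec}}

Subtracting \eqref{eq:frozen} from \eqref{eq:update} gives $f^\delta_{\tau+1}(\boldsymbol X)=(\Id-\epsilon K)f^\delta_\tau(\boldsymbol X)+\epsilon\delta_\tau$. Since $f_0^\delta=0$, the first claim follows. Next, with $\xi=S^*w/\sqrt N$, we have $u_{\tau+1}=(\Id-\epsilon\Sh)u_\tau+\epsilon\xi$, and hence
\[
u_\tau=(\Id-\epsilon\Sh)^\tau u_0+q(\Sh)\xi,\qquad q(x)=\epsilon\sum_{j=0}^{\tau-1}(1-\epsilon x)^j .
\]
Put $\lambda=1/\eta_\tau$. On $[0,1/\epsilon]$, which contains the spectrum of $\Sh$,
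\[
(x+\lambda)(1-\epsilon x)^{2\tau}\le\lambda(1+\eta_\tau x)e^{-2\eta_\tau x}\le\lambda,
\qquad 0\le(x+\lambda)q(x)\le2,
\]
the latter because $xq(x)=1-(1-\epsilon x)^\tau$ and $q(x)\le\eta_\tau$. Therefore
\[
\|(\Sh+\lambda)^{1/2}u_\tau\|_\Hs\le\sqrt\lambda\,\|u_0\|_\Hs+2\|(\Sh+\lambda)^{-1/2}\xi\|_\Hs .
\]
Square both sides, and use $S(\Sh+\lambda)^{-1}S^*=K(K+\lambda)^{-1}\preceq K(K+r)^{-1}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:fix}}

The first scalar inequality controls the quadratic form.

\begin{lemma}\label{lem:noise}
Let $M\ne0$ be a positive semidefinite matrix determined by the design. For $t>0$, with probability at least $1-e^{-t}$,
\[
w^TMw\le\sigma^2\big(2\tr M+4t\|M\|_{\mathrm{op}}\big).
\]
\end{lemma}

\begin{proof}
Condition on the design and rescale so that $\sigma=\|M\|_{\mathrm{op}}=1$. Let $z$ be an independent standard Gaussian vector and let $a_j\in[0,1]$ be the eigenvalues of $M$. Then
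\[
\E e^{w^TMw/4}=\E e^{z^TM^{1/2}w/\sqrt2}\le\E e^{z^TMz/4}=\prod_j(1-a_j/2)^{-1/2}\le e^{(\tr M)/2},
\]
since $(1-a/2)^{-1}\le1+a\le e^a$ on $[0,1]$. Apply Markov's inequality.
\end{proof}

\paragraph{The stopping time.}
For $r>0$ define the effective dimensions
\[
\widehat d(r)=\sum_j\min\{1,\widehat\lambda_j/r\},\qquad d(r)=\sum_j\min\{1,\lambda_j/r\}.
\]
They are positive, continuous, non-increasing and at most $\kappa/r$. At $\varrho^2=r$, inequality \eqref{eq:crit} reads $\widehat d(r)\le Nr\,\CH^4/(2e\sigma)^2$. It therefore holds exactly for $r\ge\rh^2$, with equality at $\rh^2$, and $\rh$ decreases as $\CH$ increases. Consequently,
\begin{equation}\label{eq:tmax}
\Tmax=\big\lfloor1/(\epsilon\rh^2)\big\rfloor,\qquad \CH^2\rh^2\le2e\sigma\sqrt{\kappa/N}.
\end{equation}
If $\Tmax=0$, then $\rh>1$, and the squared error of the warm start is at most $\kappa\CH^2\lesssim N^{-1/2}$ in the norm of either theorem. So we need only consider outcomes with $T:=\Top\ge1$. Comparing $T$ with $\Tmax$ in the definition of $\Top$, and using $\lfloor y\rfloor\ge y/2$ for $y\ge1$, gives
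\begin{equation}\label{eq:bias}
\frac{\CH^2}{\eta_T}\le2\CH^2\rh^2+\frac{b^2}{C}\,g(\Tmax)\lesssim N^{-1/2}.
\end{equation}

\paragraph{The error.}
Let $\widehat r$ be the value of $\rh^2$ computed with $b$ in place of $\CH$, and let $m=\widehat d(\widehat r)$. Both are determined by the design, and the preceding paragraph shows that
\begin{equation}\label{eq:rhat}
m=\frac{b^4}{(2e\sigma)^2}\,N\widehat r,\qquad \widehat r\le\rh^2\le\frac1{\eta_T},\qquad\widehat r\lesssim N^{-1/2}.
\end{equation}
The matrix $M=K(K+\widehat r)^{-1}$ has $\tr M\le m$ and $\|M\|_{\mathrm{op}}\le\min\{1,m\}$. On the event of Lemma~\ref{lem:noise} for this matrix, Lemma~\ref{lem:dec} yields
\begin{equation}\label{eq:key}
\|u_T\|_N^2+\frac{\|u_T\|_\Hs^2}{\eta_T}\lesssim\frac{\CH^2}{\eta_T}+\widehat r+\frac{t\min\{1,m\}}{N}.
\end{equation}
By \eqref{eq:bias} and \eqref{eq:rhat}, the right side is $\lesssim N^{-1/2}+t/N$. Also $\|f_T^\delta\|_N^2\le g(\Tmax)/4\lesssim N^{-1/2}$, so the triangle inequality proves the bound. For constant $\CH$, take $t=N\rh^2$, which is $\mathcal O(\sqrt N)$ by \eqref{eq:tmax}. \qed

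\subsection{Random design}

\subsubsection{Two one-sided estimates}

Put $\Delta_i=\Sigma-2\phi_i\otimes\phi_i$. The second scalar inequality is the following.

\begin{lemma}\label{lem:chernoff}
Let $0\preceq A_i\preceq\Id$ be self-adjoint operators on $\Hs$, with $A_i$ determined by $x_1,\dots,x_{i-1}$. For $t>0$, with probability at least $1-e^{-t}$, we have $\sum_{i=1}^N\tr(A_i\Delta_i)\le2\kappa t$.
\end{lemma}

\begin{proof}
Given $x_1,\dots,x_{i-1}$, the variable $Z_i=\langle\phi_i,A_i\phi_i\rangle/\kappa\in[0,1]$ has mean $\mu_i=\tr(A_i\Sigma)/\kappa$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the conditional mean of $e^{\mu_i/2-Z_i}$ is at most $e^{\mu_i/2}(1-\mu_i/2)\le1$. Hence $\E\exp\sum_i(\mu_i/2-Z_i)\le1$. Apply Markov's inequality, noting that $\mu_i/2-Z_i=\tr(A_i\Delta_i)/(2\kappa)$.
\end{proof}

Two choices of the $A_i$ give all that we need to know about the design.

\begin{lemma}\label{lem:design}
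Let $t\ge1$ and $r=t/N$. Each of the following holds with probability at least $1-e^{-t}$:
\begin{enumerate}
\item[(a)] $\|f\|_2^2\le2\|f\|_N^2+\kappa\,(3N^{-1/2}+2r)\,\|f\|_\Hs^2$ for all $f\in\Hs$;
\item[(b)] $d(r)\le(4+2\kappa)\,\widehat d(r)+2\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the Hilbert space of self-adjoint Hilbert--Schmidt operators, let $\Pi$ be the projection onto the closed convex set $\{A:0\preceq A\preceq\Id\}$. Define
\[
A_1=0,\qquad A_{i+1}=\Pi(A_i+\gamma\Delta_i),\qquad\gamma=\frac{1}{3\kappa\sqrt N}.
\]
If $\|f\|_\Hs=1$, then $F=f\otimes f$ lies in this set and $\|F\|_\HS=1$. Projection does not increase the distance to $F$, and $\|\Delta_i\|_\HS\le3\kappa$, so
\[
\|A_{i+1}-F\|_\HS^2\le\|A_i-F\|_\HS^2+2\gamma\tr\big((A_i-F)\Delta_i\big)+\frac1N .
\]
Summing over $i$ gives
\[
N\big(\|f\|_2^2-2\|f\|_N^2\big)=\sum_i\tr(F\Delta_i)\le3\kappa\sqrt N+\sum_i\tr(A_i\Delta_i).
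\]
The last sum does not depend on $f$, and Lemma~\ref{lem:chernoff} bounds it by $2\kappa t$.

(b) Let $B_i=(\Id+t^{-1}\sum_{k\le i}\phi_k\otimes\phi_k)^{-1}$ and $s_i=\tr(\Id-B_i)$. Then $0\preceq B_i\preceq\Id$, $s_0=0$ and $s_N=\sum_j\widehat\lambda_j/(\widehat\lambda_j+r)\le\widehat d(r)$. By the Sherman--Morrison formula,
\[
s_i-s_{i-1}=\frac{\|B_{i-1}\phi_i\|_\Hs^2}{t+\langle\phi_i,B_{i-1}\phi_i\rangle}\ge\frac{\langle\phi_i,B_{i-1}^2\phi_i\rangle}{t+\kappa}.
\]
Thus every $s_i$ is at most $\widehat d(r)$, and $\sum_i\langle\phi_i,B_{i-1}^2\phi_i\rangle\le(t+\kappa)\,\widehat d(r)$. Let $e_j$ be orthonormal eigenvectors of $\Sigma$ for the $\lambda_j$. Since $B_i^2\succeq\Id-2(\Id-B_i)$,
\[
\tr(B_i^2\Sigma)\ge\sum_j\min\{\lambda_j,r\}\langle e_j,B_i^2e_j\rangle\ge r\,d(r)-2rs_i\ge r\big(d(r)-2\widehat d(r)\big).
\]
Lemma~\ref{lem:chernoff} with $A_i=B_{i-1}^2$ now gives $t\,(d(r)-2\widehat d(r))\le2(t+\kappa)\,\widehat d(r)+2\kappa t$. Divide by $t\ge1$.
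\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:pop}}

Take $r=\varrho_N^2$ and $t=Nr$. The definition of $\varrho_N$ gives $d(r)=c^4t/(40\sigma)^2$, and $d(r)\le\kappa/r$ then gives $r\lesssim N^{-1/2}$. We may assume $t\ge1$, since otherwise $1-3e^{-t}<0$. With probability at least $1-3e^{-t}$, both parts of Lemma~\ref{lem:design} hold, as does Lemma~\ref{lem:noise} for $M=K(K+\widehat r)^{-1}$. We work on this event. The case $\Tmax=0$ was settled after \eqref{eq:tmax}, and otherwise \eqref{eq:bias}--\eqref{eq:key} apply.

If $r<\widehat r$, then $t<N\widehat r\lesssim m$. If $r\ge\widehat r$, then $\widehat d(r)\le m$, and Lemma~\ref{lem:design}(b) gives $t\lesssim d(r)\lesssim m+1$. In both cases $t\lesssim\max\{1,m\}$, so $t\min\{1,m\}\lesssim m\lesssim N\widehat r$. Hence \eqref{eq:key} becomes
\[
\|u_T\|_N^2+\frac{\|u_T\|_\Hs^2}{\eta_T}\lesssim\frac{\CH^2}{\eta_T}+\widehat r .
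\]
By \eqref{eq:bias} and \eqref{eq:rhat}, the right side is $\lesssim N^{-1/2}$ and is also at most $(b^2+1)/\eta_T$. So $\|u_T\|_N^2\lesssim N^{-1/2}$ and $\|u_T\|_\Hs^2\lesssim1$, and Lemma~\ref{lem:design}(a) gives $\|u_T\|_2^2\lesssim N^{-1/2}$. Finally, by Assumption~\ref{as:drift}, $\|f_T-f^\star\|_2^2\le2\|u_T\|_2^2+2\|f^\delta_T\|_2^2\lesssim N^{-1/2}$. \qed

\section{Conclusion and Discussion}

The general guarantees for warm-start early stopping follow from one event under fixed design and three under random design. None of these events involves the warm start or the evolving kernel. In particular, if Assumptions~\ref{as:start} and~\ref{as:drift} hold only with high probability, their failure probability is simply added to ours.

Our subject has been the two general theorems. \citet{SR} also derive corollaries for wide networks and boosted trees, by checking the model-specific conditions. For ReLU networks they obtain a faster rate from an intermediate bound of order $\varrho_N^2$. We have not reproved those corollaries, and the term $N^{-1/2}$ in Lemma~\ref{lem:design}(a) would have to be refined to reach the faster rate.

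\appendix

\section{Two examples}

These examples justify Remark~\ref{rem:compare} and are not used in the proofs. In both, the covariate is $(X,V)$, where $V$ is a uniform sign independent of $X$, the response is $Y=V$, and $V$ is dropped. The data are bounded, $f^\star=0$ and $\sigma=1$. For any $h\in\Hs$, the full model $(x,v)\mapsto v+(1-v^2)h(x)$ has zero training loss and gives the warm start $f_N^c=h$. We train with a constant kernel, so $f_\tau^\delta=0$, and we take $g=0$.

\subsection{The exponent in the failure probability}\label{app:exp}

Let $\Ker(x,x')=1+\min\{x,x'\}$ on $[0,1]$, with $x_i=i/N$ or with $P$ uniform. Write $\|\cdot\|$ for $\|\cdot\|_N$ or $\|\cdot\|_2$ accordingly. Take $h\equiv1$, which has unit Hilbert norm, together with $\epsilon=1/2$ and $\CH=b=c=1$. The classical eigenvalues for the kernel $\min\{x,x'\}$ in the two designs are
\[
\Big(2N\sin\frac{(2j-1)\pi}{4N+2}\Big)^{-2}\quad(j\le N)\qquad\text{and}\qquad\big((j-\tfrac12)\pi\big)^{-2},
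\]
so $\widehat\lambda_j$ (for $j\le N$) and $\lambda_j$ are at least $(\pi j)^{-2}$. Both radii tend to zero, so $\widehat d(\rh^2)$ and $d(\varrho_N^2)$ tend to infinity. These are constant multiples of $N\rh^2$ and $N\varrho_N^2$. Hence $N\rh$ and $N\varrho_N$ both grow faster than $\sqrt N$.

Regard the output $\widehat f$ as a fixed function of the pairs $(x_i,Y_i)$. Under $\Prob_\theta$, let the $Y_i$ be i.i.d.\ signs with mean $\theta\in[0,1]$, independent of the design. Our example is $\Prob_0$. Under every $\Prob_\theta$ the assumptions hold with the same constants and with target $f^\star\equiv\theta$; Assumption~\ref{as:noise} holds by Hoeffding's lemma. Theorems~\ref{thm:fix} and~\ref{thm:pop} thus give an $L_0$ such that $\Prob_\theta(\|\widehat f-\theta\|<L_0N^{-1/4})\ge1/2$ for all large $N$, uniformly in $\theta$.

Fix $L>0$, and put $\theta=(L+L_0)N^{-1/4}$ and $\mathcal E=\{\|\widehat f\|^2>L^2N^{-1/2}\}$. Then $\Prob_\theta(\mathcal E)\ge1/2$. The likelihood ratio $\prod_i(1+\theta Y_i)$ has second moment $(1+\theta^2)^N$ under $\Prob_0$, so the Cauchy--Schwarz inequality gives
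\[
\Prob_0(\mathcal E)\ge\tfrac14(1+\theta^2)^{-N}\ge\tfrac14\exp\big(-(L+L_0)^2\sqrt N\big).
\]
For any $L,c_1,c_2>0$, this eventually exceeds both $c_1\exp(-c_2N\rh)$ and $c_1\exp(-c_2N\varrho_N)$.

\subsection{Boundedness of the kernel}\label{app:bdd}

Let $X=1/j$ with probability $2^{-j}$ for $j\ge1$, and set
\[
\Ker(1/j,1/k)=2^jj^{-2}\,\mathbf 1\{j=k\},\qquad h(1/j)=2^{j/2}j^{-2}.
\]
The eigenvalues $\lambda_j=j^{-2}$ are summable, $\|h\|_\Hs^2=\sum_jj^{-2}$ is finite, and $N\varrho_N^2\to\infty$ as above. By the strong law of large numbers, $\tr K$ and the normalized dropout error $|\boldsymbol Y-h(\boldsymbol X)|/\sqrt N$ are almost surely bounded. Put $J=\lceil2\log_2N\rceil$. With probability at least $1-1/N$, the point $1/J$ is not sampled. Every iterate then agrees with $h$ at that point, so for all $\tau$,
\[
\|f_\tau-f^\star\|_2^2\ge2^{-J}h(1/J)^2=J^{-4},
\]
which is not $\mathcal O(N^{-1/2})$.

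\end{document}
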